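\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\ih}{\textsc{iHCTL*}}
\newcommand{\sh}{\textsc{sHCTL*}}
\newcommand{\shl}{\textsc{sHLTL}}
\newcommand{\hc}{\textsc{HyperCTL*}}
\newcommand{\PDS}{\mathcal{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\ix}{\mathsf{ix}}
\newcommand{\fc}{\mathsf{fc}}
\newcommand{\call}{\mathsf{call}}
\newcommand{\ret}{\mathsf{ret}}
\newcommand{\intl}{\mathsf{int}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}

\title{Index-Aware Hyperproperties: Comparing Executions with Different Stack Access Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Index-Aware Hyperproperties}
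\institute{}
\maketitle

\begin{abstract}
Model checking recursive programs against \hc{} is undecidable. Bajwa, Zhang, Chadha and Viswanathan obtained a decidable logic, \sh, by requiring all quantified executions to have the same stack access pattern. We show that this requirement can be dropped if executions are compared at equal positions of their call trees, instead of at equal times. The two notions coincide for executions with the same pattern. In the resulting logic, executions may diverge arbitrarily inside a call and be compared again after it returns. The logic has unrestricted quantifier alternation, branching and past operators, and expresses properties that \sh{} cannot. A sentence $\theta$ of rank $k$ (roughly, with $k$ alternating quantifier blocks) can be checked against a pushdown system in time $(k-1)$-fold exponential in $n^{O(|\theta|)}$, where $n$ is the input size. This implies the known upper bound for \sh. It also decides a guarded fragment of \hc{} under the standard semantics. Finally, we prove that the dependence on the system is optimal: for every $k$, the problem is $(k-1)$-\textsf{EXPTIME}-hard for one fixed stack-aware sentence with $k$ quantifier blocks.
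\end{abstract}

\section{Introduction}

Security requirements such as noninference and observational determinism constrain several executions of a program at once. Such requirements are called \emph{hyperproperties}~\cite{CS}, and \textsc{HyperLTL} and \hc~\cite{CFK} are the standard logics for stating them. Model checking these logics is decidable for finite-state systems. It is undecidable for pushdown systems, which model recursive programs~\cite{PT}.

Bajwa, Zhang, Chadha and Viswanathan~\cite{BZCV} recovered decidability with the stack-aware logic \sh{} and its linear fragment \shl. A formula first chooses a \emph{stack access pattern}, which is an infinite sequence of pushes, pops and internal steps. Its path quantifiers then range over the executions that follow this pattern. Let $\exp_0(z)=z$ and $\exp_{k+1}(z)=2^{\exp_k(z)}$. Their main theorem~\cite[Theorem~3]{BZCV} says that sentences of \emph{formula complexity} $2k-1$ can be checked in time $\exp_k(O(n\log n))$, where $n$ bounds the sizes of the system and the sentence. The price is that two executions can never be related if they differ in even one stack operation.

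\head{Our contributions.}
We remove the restriction on the quantifiers and keep the running time. Each step of an execution has an \emph{index}, which records how many statements each active procedure has completed. A finished call counts as one statement. We define \emph{index-aware} \hc{} (\ih), in which quantifiers range over all executions, and executions are compared at equal indices. We prove the following.
\begin{enumerate}
\item For each $k$, an \ih{} sentence $\theta$ of rank $k$ can be checked against a pushdown system in time $\exp_{k-1}(n^{O(|\theta|)})\le\exp_k(O(n\log n))$ (Theorem~\ref{thm:main}).
\item Checking \sh{} sentences of formula complexity $2k-1$ reduces, with linear growth, to checking \ih{} sentences of rank at most $k$. So Theorem~\ref{thm:main} contains the main theorem of~\cite{BZCV}. Already at rank one, \ih{} expresses properties that no \sh{} sentence does (Propositions~\ref{prop:sh} and~\ref{prop:strict}).
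\item The same bound holds for the \emph{stack-guarded} fragment of \hc{} under the standard semantics (Corollary~\ref{cor:old}). In this fragment, which contains \textsc{CTL*}, a temporal operator advances only while the paths it concerns perform the same stack operations.
\item For each $k$ there is a fixed \shl{} sentence of formula complexity $2k-1$ whose model checking problem is $(k-1)$-\textsf{EXPTIME}-hard (Theorem~\ref{thm:lower}). This matches Theorem~\ref{thm:main} in the size of the system. In the lower bound of~\cite{BZCV}, the sentence grows with the input.
\end{enumerate}

The algorithm of~\cite{BZCV} writes a tuple of executions as one word over a pushdown alphabet, which needs a common pattern. We write each execution as an infinite binary tree whose nodes are indices. Any executions can be superimposed in this form, and the trees of a pushdown system form a regular set. Quantification then becomes projection of tree automata.

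\head{Related work.}
The closest work besides~\cite{BZCV} is the asynchronous linear-time logic of Gutsfeld, M\"uller-Olm and Ohrem~\cite{GMO}. Its decidable fragment selects observation points on each trace separately. Its \emph{well-aligned} modalities advance while the traces have matching call-return behavior between these points. That logic can skip calls, as our Example~\ref{ex:ni} does, and our stack guards are a lockstep, branching-time relative of well-alignment. In \ih{} the calls to be skipped may depend on the whole tuple of executions, comparison may resume after a mismatch, and quantifiers may occur under temporal operators. On the other hand, \ih{} has no stuttering within a procedure, and we claim no inclusion between the two logics.

Kuske, Winter and Zimmermann~\cite{KWZ} check finite-state systems against visibly pushdown automata with trace quantifiers. They prove decidability when the first quantifier block controls the stack, and reduce \shl{} to this case. They prove undecidability when a later block controls it. Their traces are read in lockstep against one stack, whereas here every execution, in every block, has its own pattern. Cheng and Farzan~\cite{CF} use well-nested interleavings to build products of recursive programs for hypersafety, where there is no quantifier alternation.

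Our tools are largely known. Aligning runs by their nesting structure is called execution indexing in dynamic analysis~\cite{XSZ}. The tree encoding is a variant of the stack trees of Alur and Madhusudan~\cite{AM}, and Kartzow~\cite{Kar} encoded finite runs as trees to decide first-order logic on nested pushdown trees. Eliminating quantifiers over superimposed trees is the method of automatic structures~\cite{BG}; its word version is the algorithm for finite-state \hc~\cite{FRS}. Using one fixed automaton per temporal operator follows Gastin and Kuske~\cite{GK}. Our contribution is to use indices as the alignment in a hyperlogic, and to derive the results above from this choice.

\section{Motivation}

Consider two executions whose stack operations begin with $\call\ \intl\ \ret\ \intl$ and $\call\ \ret\ \intl$. Their last steps occur at different times. Both, however, are the second statement of the main procedure, and so they have the same index.

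We use the following notation, made precise in Section~\ref{sec:logic}. The formula $\G^\pi\psi$ says that $\psi$ holds at every index visited by $\pi$. The formula $\s{In}(\psi)$ says that $\psi$ holds at some enclosing call. Finally, $\s{same}(\pi,\pi')$ says that $\pi$ and $\pi'$ perform the same stack operation at the current index.

\begin{example}\label{ex:ni}
Suppose that calls made from states labeled $h$ are opaque. The attacker sees that such a call is made, but sees nothing of its body, including its duration and recursion depth. Elsewhere the attacker sees the stack operations and the low-security propositions, among them $h$. Let $\s{low}(\pi,\pi')$ say that these observations agree at the current index. Let $\lambda$ mark dummy high-security input, and put $\s{vis}_\pi=\lnot\s{In}(h_\pi)$. Noninference is
\[
\forall\pi.\exists\pi'.\ \G^{\pi'}\lambda_{\pi'}\land
\G^{\pi}(\s{vis}_\pi\to\s{low}(\pi,\pi'))\land
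\G^{\pi'}(\s{vis}_{\pi'}\to\s{low}(\pi,\pi')).
\]
The formula is exact because the index of the next observed step is determined by the index and the observation of the current one. It has rank two, so it can be checked in time exponential in the system.
\end{example}

\begin{example}
A server should handle a request in a way that does not depend on other requests. Let $\s{diff}$ say that $\pi$ and $\pi'$ both make a call here, with different arguments. Let $\s{out}(\pi,\pi')$ say that their outputs agree. The sentence
\[
\forall\pi.\forall\pi'.\ \G^\pi\big(\lnot\s{In}(\s{diff})\to\s{same}(\pi,\pi')\land\s{out}(\pi,\pi')\big)
\]
allows two executions to differ inside calls with different arguments, and requires them to agree again afterwards. Which calls are exempt depends on the pair, and there may be infinitely many of them, at any depth. The sentence has rank one, so it can be checked in time polynomial in the system.
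\end{example}

\section{Index-aware Hyper Computation Tree Logic (\ih)}\label{sec:logic}

We first define indices, then the logic, and then compare it with \sh{} and \hc.

\subsection{Pushdown Systems}

As in~\cite{BZCV}, a \emph{pushdown system} $\PDS=(S,\Gamma,s_{\s{in}},\Delta,L)$ has finite sets of control states, stack symbols and transitions, an initial state $s_{\s{in}}$, and a labeling $L:S\to2^{\s{AP}}$. A transition is of the form $(\intl,s,s')$, $(\call,s,a,s')$ or $(\ret,s,a,s')$. It leads from its \emph{source} $s$ to $s'$ and, respectively, keeps the stack, pushes $a$, or pops $a$ from the top. Its first component is its \emph{operation}. An \emph{execution} is an infinite sequence $\sigma=\delta_0\delta_1\cdots$ of transitions that can be performed from $s_{\s{in}}$ and the empty stack. Its \emph{pattern} is its sequence of operations.

\begin{definition}[Index]
Put $\ix_\sigma(0)=\varepsilon$. If $\ix_\sigma(t)=x\in\{0,1\}^*$, put
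\[
\ix_\sigma(t+1)=\begin{cases}
x1&\text{if $\delta_t$ is internal,}\\
x0&\text{if $\delta_t$ is a call,}\\
u1&\text{if $\delta_t$ is a return and $x\in u01^*$.}
\end{cases}
\]
\end{definition}

By induction on $t$, the calls pending at time $t$ are those made at the indices $u$ for which $u0$ is a prefix of $\ix_\sigma(t)$. So the third case is well defined, and there $u$ is the index of the matching call. Indices increase strictly in the lexicographic order, so none is visited twice. The \emph{tree} of $\sigma$ is the map $T_\sigma:\{0,1\}^*\to\Delta\cup\{\#\}$ that sends $\ix_\sigma(t)$ to $\delta_t$ and every unvisited index to $\#$.

\begin{lemma}\label{lem:align}
Let $\sigma=\delta_0\delta_1\cdots$ and $\sigma'$ be executions, and let $t\le\omega$.
\begin{enumerate}
\item[(a)] They have the same first $t$ operations iff, for all $j<t$, $T_{\sigma'}(\ix_\sigma(j))$ is a transition with the operation of $\delta_j$. In that case $\ix_\sigma(j)=\ix_{\sigma'}(j)$ for all finite $j\le t$.
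\item[(b)] They have the same first $t$ transitions iff $T_{\sigma'}(\ix_\sigma(j))=\delta_j$ for all $j<t$.
\end{enumerate}
\end{lemma}
\begin{proof}
The index at time $j$ depends only on the first $j$ operations. If these agree, then $T_{\sigma'}(\ix_\sigma(j))$ is the transition of $\sigma'$ at time $j$. Both claims follow by induction on $j$.\qed
\end{proof}

\subsection{Syntax of \ih}

Let $a\in\s{AP}$, let $o\in\{\call,\intl,\ret\}$, and let $\pi,\pi'$ be path variables. \emph{Formulas} $\psi$ and \emph{directions} $d$ are given by
\begin{align*}
\psi&::=\s{true}\mid a_\pi\mid o_\pi\mid\pi=\pi'\mid\lnot\psi\mid\psi\lor\psi\mid\psi\land\psi\mid\X^d\psi\mid\psi\U^d\psi\mid\exists\pi.\psi,\\
d&::=\pi\mid\pi^{-1}\mid\s{abs}\mid\s{caller}.
\end{align*}
The last two directions are modeled on \textsc{CaRet}~\cite{AEM}. A \emph{sentence} is a Boolean combination of closed formulas $\exists\pi.\psi$. Bound variables are distinct from each other and from free variables. We write $\forall$ for $\lnot\exists\lnot$, cancelling double negations, and abbreviate
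\begin{gather*}
\F^d\psi=\s{true}\U^d\psi,\qquad \G^d\psi=\lnot\F^d\lnot\psi,\qquad
\s{In}(\psi)=\X^{\s{caller}}\F^{\s{caller}}\psi,\\
\textstyle\s{same}(\pi,\pi')=\bigwedge_o(o_\pi\leftrightarrow o_{\pi'}).
\end{gather*}

\begin{definition}[Rank]
Let $\BB_0$ be the set of quantifier-free formulas. For $k\ge1$:
\begin{itemize}
\item $\EE_k$ is the closure of $\BB_{k-1}$ under $\lor$, $\land$, $\X^d$, $\exists\pi$, and the maps $\psi\mapsto\beta\U^d\psi$ with $\beta\in\BB_{k-1}$;
\item $\BB_k$ is the closure of $\EE_k$ under $\lnot$, $\lor$, $\land$, $\X^d$ and $\U^d$.
\end{itemize}
The \emph{rank} of a sentence is the least $k\ge1$ such that it is a Boolean combination of closed formulas $\exists\pi.\psi\in\EE_k$.
\end{definition}

Alternation is counted in a similar way for finite-state systems~\cite{FRS,Rabe}.

\subsection{Semantics of \ih}

Fix $\PDS$ and an assignment $\Pi$ of executions to variables. The executions may have unrelated patterns. Each direction denotes a partial function on $\{0,1\}^*$. The direction $\pi$ sends $\ix_{\Pi(\pi)}(t)$ to $\ix_{\Pi(\pi)}(t+1)$ and is undefined elsewhere, and $\pi^{-1}$ is its inverse. The direction $\s{abs}$ sends $x$ to $x1$, and $\s{caller}$ sends every word in $u01^*$ to $u$. For $x\in\{0,1\}^*$, the Boolean cases are as usual, and
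\[
\begin{array}{lcl}
\Pi,x\models a_\pi&\text{ iff }&T_{\Pi(\pi)}(x)\text{ is a transition whose source is labeled }a,\\
\Pi,x\models o_\pi&\text{ iff }&T_{\Pi(\pi)}(x)\text{ is a transition with operation }o,\\
\Pi,x\models\pi=\pi'&\text{ iff }&T_{\Pi(\pi)}(x)=T_{\Pi(\pi')}(x),\\
\Pi,x\models\X^d\psi&\text{ iff }&d(x)\text{ is defined and }\Pi,d(x)\models\psi,\\
\Pi,x\models\psi_1\U^d\psi_2&\text{ iff }&\text{for some }i\ge0,\ d^i(x)\text{ is defined, }\Pi,d^i(x)\models\psi_2,\\
&&\text{and }\Pi,d^j(x)\models\psi_1\text{ for all }j<i,\\
\Pi,x\models\exists\pi.\psi&\text{ iff }&\Pi[\pi\mapsto\sigma],x\models\psi\text{ for some execution }\sigma\text{ of }\PDS.
\end{array}
\]
We write $\PDS\models\theta$ if the sentence $\theta$ holds at $\varepsilon$. The range of a quantifier does not depend on $x$. Branching is expressed by the quantifier-free formula
\[
\s{fork}(\pi,\kappa)=\lnot\X^{\kappa^{-1}}\F^{\kappa^{-1}}\lnot(\pi=\kappa).
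\]
By Lemma~\ref{lem:align}(b), it holds at $\ix_{\Pi(\kappa)}(t)$ exactly when $\pi$ and $\kappa$ have the same first $t$ transitions.

\subsection{Relation to \sh{} and \hc}

Formulas of \hc{} are built from atoms $a_\pi$ by $\lnot,\lor,\X,\U$ and $\exists$. They are evaluated on an assignment of executions at a time $t$, which $\X$ and $\U$ advance. The \emph{anchor} of a quantifier is the variable of the nearest enclosing quantifier. A quantifier ranges over the executions that share their first $t$ transitions with its anchor. As usual, temporal operators occur only under a quantifier. Outermost quantifiers are therefore evaluated at time $0$, and range over all executions.\footnote{In~\cite{BZCV} this convention is stated for $\U$ only. Remark~\ref{rem:next} extends our reduction to sentences that have $\X$ outside all path quantifiers.}

An \sh{} sentence is a Boolean combination of formulas $E\varphi$, with $\varphi$ a closed \hc{} formula. Such a formula holds if, for the pattern $\rho$ of some execution, $\varphi$ is true when all quantifiers are restricted to executions with pattern $\rho$. The fragment \shl{} consists of the sentences $E\varphi$ and $\lnot E\lnot\varphi$ with $\varphi$ prenex. The formula complexity $\fc$ is $0$ on atoms. Otherwise it is the maximum over the immediate subformulas, rounded up to an odd number at $\exists$ and $E$, and to an even number at $\U$ and at each $\lnot$ under $E$.

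\begin{proposition}\label{prop:sh}
Every \sh{} sentence $\theta$ translates into an equivalent \ih{} sentence of size $O(|\theta|)$ and rank at most $\lceil\fc(\theta)/2\rceil$.
\end{proposition}

We can also treat a fragment of \hc{} with its standard semantics. Allow $\land$ and the atoms $o_\pi$, which refer to the operation at the current time. For an occurrence of a subformula $\varphi$, let $V(\varphi)$ consist of its free variables and the anchors of its outermost quantifiers. For a nonempty set $V$ of variables, choose $\pi_V\in V$ and put $\s{sync}(V)=\bigwedge_{\pi\in V}\s{same}(\pi_V,\pi)$. A sentence is \emph{stack-guarded} if its temporal operators occur only in the forms
\[
\s{sync}(V)\land\X\varphi_1\qquad\text{and}\qquad(\s{sync}(V)\land\varphi_1)\U\varphi_2,
\]
where $V$ contains each $V(\varphi_i)$. Different operators may use different sets $V$, so paths that have diverged can still be followed in separate groups. The guard of a singleton is valid, so the fragment contains \textsc{CTL*}. Rank is defined as for \ih.

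\begin{proposition}\label{prop:guard}
Every stack-guarded \hc{} sentence $\theta$ translates into an equivalent \ih{} sentence of size $O(|\theta|)$ and no larger rank.
\end{proposition}

\begin{proposition}\label{prop:strict}
The rank-one sentence $\forall\pi.\forall\pi'.\,\G^{\s{abs}}(a_\pi\leftrightarrow a_{\pi'})$ is not equivalent to any \sh{} sentence, nor to any stack-guarded \hc{} sentence.
\end{proposition}

The three propositions are proved in Appendix~\ref{app:trans}.

\section{A Decision Procedure for \ih}

For a formula $\psi$, we build an automaton that reads the superimposed trees of the free variables, together with one marked index. It accepts when $\psi$ holds at that index. Section~\ref{sec:aut} collects the automata constructions, and Section~\ref{sec:alg} combines them.

\subsection{Automata on Infinite Trees}\label{sec:aut}

A $\Sigma$-tree is a map $T:\{0,1\}^*\to\Sigma$. For $Z\subseteq\{0,1\}^*$, the tree $T\otimes Z$ has an extra bit at each node, which indicates membership in $Z$. A \emph{nondeterministic parity tree automaton} (NPT) has a finite set $Q$ of states, an initial state, transitions in $Q\times\Sigma\times Q\times Q$, and a priority for each state. A run is accepting if, on every branch, the least priority seen infinitely often is even. We use the following known facts; see~\cite{GTW} for background.
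\begin{description}
\item[(A1)] Every set of $\Sigma$-trees definable in monadic second-order logic (MSO) is recognized by an NPT~\cite{Rabin}.
\item[(A2)] An alternating parity tree automaton with $N$ states is complemented by dualization. It has an equivalent NPT with $2^{\s{poly}(N)}$ states and $\s{poly}(N)$ priorities~\cite{MS}.
\item[(A3)] Given NPTs with $N_1,\dots,N_r$ states, whose numbers of priorities sum to $p$, there is an NPT for their intersection with $N_1\cdots N_r\,2^{O(p\log p)}$ states and $O(p)$ priorities. (The product has a Streett condition with at most $p$ pairs, and the index appearance record~\cite{BLV} turns it into a parity condition.) Projecting away a component of the alphabet adds no states or priorities.
\item[(A4)] Parity games with $v$ vertices and at most $\log v$ priorities are solvable in polynomial time~\cite{CJKLS}. By padding, games with $p$ priorities are solvable in time $(v+2^p)^{O(1)}$.
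\end{description}
The constructions in (A2), (A3) and the next two lemmas take time polynomial in their input, the alphabet size and the stated bound on the number of states.

\begin{lemma}\label{lem:exec}
The set $\{T_\sigma\mid\sigma\text{ is an execution of }\PDS\}$ is recognized by an NPT with $O(|\PDS|^3)$ states and two priorities.
\end{lemma}

At each call, the automaton guesses whether the call returns and in which state. It checks the body of the call in the left subtree and the continuation in the right subtree. The proof is in Appendix~\ref{app:exec}.

The next lemma passes from testing one node to computing all nodes that pass the test. It uses the two-pass evaluation familiar from unary queries on trees~\cite{NS}. For an NPT $\NN$ over $\Sigma\times\{0,1\}$, let $\s{Sel}_\NN(T)=\{x\mid\NN\text{ accepts }T\otimes\{x\}\}$.

\begin{lemma}\label{lem:sel}
If $\NN$ has $N$ states, there is an NPT with $2^{\s{poly}(N)}$ states and $\s{poly}(N)$ priorities that accepts $T\otimes Z$ iff $Z=\s{Sel}_\NN(T)$.
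\end{lemma}
\begin{proof}
Let $D(y)$ be the set of states from which $\NN$ accepts the subtree of $T\otimes\emptyset$ at $y$. Let $C(\varepsilon)$ contain just the initial state. For $i\in\{0,1\}$, let $C(yi)$ be the set of all $q_i$ for which there is a transition $(q,(T(y),0),q_0,q_1)$ with $q\in C(y)$ and $q_{1-i}\in D(y(1-i))$.

An accepting run on $T\otimes\{x\}$ consists of transitions along the finite path to $x$, together with accepting runs on the unmarked subtrees attached to that path. Hence $x\in\s{Sel}_\NN(T)$ iff
\begin{equation}\label{eq:sel}
\text{some transition lies in } C(x)\times\{(T(x),1)\}\times D(x0)\times D(x1).
\end{equation}

An alternating automaton with $2N+1$ states checks that a labeling of $T$ by sets of states equals $D$. One state, of even priority, visits all nodes. At each node it starts $\NN$ from every state in the label, and the dual of $\NN$ from every other state, with the extra bit fixed to $0$. Convert this automaton by (A2).

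A second automaton holds $(C(y),D(y))$ as its state at $y$. It guesses $D$ at the children and checks these guesses against the labels. It computes $C$ at the children, and checks that $y\in Z$ iff~\eqref{eq:sel} holds at $y$. It has $2^{O(N)}$ states and trivial acceptance. Intersect the two automata and project away $D$.\qed
\end{proof}

\subsection{Algorithm for \ih}\label{sec:alg}

We first collect the quantifiers of one level into a block.

\begin{lemma}\label{lem:prenex}
Every $\psi\in\EE_k$ can be rewritten in polynomial time, without growth, as $\exists\pi_1\cdots\exists\pi_r.\beta$ with $r\ge0$ and $\beta\in\BB_{k-1}$. The two formulas are equivalent over every system that has an execution.
\end{lemma}
\begin{proof}
All quantifiers range over one nonempty set, independently of the current index. So $\exists\pi$ can be moved out of either argument of $\lor$ or $\land$, out of $\X^d$, and out of the right argument of $\U^d$. Here $\pi$ occurs neither in the other argument nor in $d$, by our convention on variables. Apply these rules along the construction of $\psi$ from $\BB_{k-1}$. The remaining formula is built from $\BB_{k-1}$ without quantifiers, and so lies in $\BB_{k-1}$.\qed
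\end{proof}

For an assignment $\Pi$ of the free variables of a formula, let $T_\Pi$ be the tree that has one track $T_{\Pi(\pi)}$ for each such variable $\pi$.

\begin{lemma}\label{lem:main}
For each $k\ge1$ there is a constant $c_k\ge1$ with the following property. Let $\PDS$ have an execution, let $\psi\in\EE_k$ have size at most $m$, and let $n=|\PDS|+m$. One can construct an NPT $\NN_\psi$ such that, for all assignments $\Pi$ and indices $x$,
\[
\NN_\psi\text{ accepts }T_\Pi\otimes\{x\}\quad\text{iff}\quad\Pi,x\models\psi.
\]
If $\NN_\psi$ has $N$ states and $p$ priorities, then $N$, $2^p$ and the construction time are at most $\exp_{k-1}(n^{c_km})$.
\end{lemma}

Nothing is required on inputs whose tracks are not trees of executions. Each track is validated where its variable is quantified.

\begin{proof}
We use induction on $k$. Write $\psi$ as $\exists\pi_1\cdots\exists\pi_r.\beta$ by Lemma~\ref{lem:prenex}. The formula $\beta$ is built by Boolean and temporal operators from \emph{leaves}. The leaves are atoms if $k=1$, and formulas of $\EE_{k-1}$ if $k>1$. Call the at most $m$ formulas occurring in this construction \emph{components}.

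Extend the alphabet by a track over $\Delta\cup\{\#\}$ for each $\pi_i$, and by a bit describing a set $Z_\varphi$ for each component $\varphi$. The extended alphabet has size $n^{O(m)}$. We take automata for the following conditions.
\begin{enumerate}
\item Each track $\pi_i$ is the tree of an execution. This uses Lemma~\ref{lem:exec}.
\item For each leaf $\varphi$, the set $Z_\varphi$ is the set of indices at which $\varphi$ holds. For $k=1$ this is a test on each label and needs one state. For $k>1$, apply Lemma~\ref{lem:sel} to the automaton $\NN_\varphi$ given by induction, on the tracks free in $\varphi$.
\item For each other component $\varphi$, the set $Z_\varphi$ is obtained from the sets of its arguments according to its operator.
\item Every marked node belongs to $Z_\beta$. This needs one state.
\end{enumerate}

Each condition of type~3 has an automaton of constant size. Indeed, the graph of the direction $\pi$ is defined by the MSO formula
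\[
(\intl_\pi(x)\land y=x1)\lor(\call_\pi(x)\land y=x0)\lor
\big(\ret_\pi(x)\land\exists u\,(x\in u01^*\land y=u1)\big).
\]
The graph of $\pi^{-1}$ is its converse, and those of $\s{abs}$ and $\s{caller}$ are MSO-definable as well. The set for $\X^d\varphi_1$ is the preimage of $Z_{\varphi_1}$ under $d$. The set for $\varphi_1\U^d\varphi_2$ is the least $Z\supseteq Z_{\varphi_2}$ that contains every $x\in Z_{\varphi_1}$ with $d(x)\in Z$. Thus, up to renaming tracks, there are finitely many conditions of type~3. Each is an MSO property of trees over the fixed alphabet $\{\call,\intl,\ret,\#\}\times\{0,1\}^3$. By (A1), a fixed finite list of NPTs recognizes them.

Let $\NN_\psi$ be the intersection of all these automata, with the added tracks and bits projected away. For any executions assigned to $\pi_1,\dots,\pi_r$, induction on components shows that conditions 2 and~3 have exactly one solution. In it, each $Z_\varphi$ is the set of indices satisfying $\varphi$. So $\NN_\psi$ accepts $T_\Pi\otimes\{x\}$ iff some choice of executions makes $\beta$ true at $x$, as required.

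It remains to bound the size. For $k=1$, we intersect $O(m)$ automata, each with $O(n^3)$ states and $O(1)$ priorities. By (A3), the result has $n^{O(m)}2^{O(m\log m)}=n^{O(m)}$ states and $O(m)$ priorities.

For $k>1$, put $M=\exp_{k-2}(n^{c_{k-1}m})$, so that $M\ge n^m$. Condition~2 contributes at most $m$ automata, each with $2^{\s{poly}(M)}$ states and $\s{poly}(M)$ priorities. By (A3), $\NN_\psi$ also has $2^{\s{poly}(M)}$ states and $\s{poly}(M)$ priorities. A fixed polynomial in $M$ is at most $\exp_{k-2}(n^{c_km})$ for a suitable $c_k$. In both cases the construction time is polynomial in these bounds and the alphabet size, and we enlarge $c_k$ to cover it.\qed
\end{proof}

\begin{theorem}\label{thm:main}
For each $k\ge1$ there is a constant $c$ such that the following holds. Given a pushdown system $\PDS$ and an \ih{} sentence $\theta$ of rank at most $k$, one can decide whether $\PDS\models\theta$ in time $\exp_{k-1}(n^{c|\theta|})$, where $n=|\PDS|+|\theta|$.
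\end{theorem}
\begin{proof}
It suffices to evaluate each closed formula $\psi=\exists\pi.\psi'\in\EE_k$ of which $\theta$ is a Boolean combination. First test the automaton of Lemma~\ref{lem:exec} for emptiness, which takes polynomial time by (A4). If $\PDS$ has no execution, every such $\psi$ is false.

Otherwise, $\psi$ holds iff the automaton $\NN_\psi$ of Lemma~\ref{lem:main} accepts the tree in which only the root is marked. That tree has two distinct subtrees. Acceptance is therefore a parity game with $p$ priorities and a number of vertices polynomial in $N$. By (A4), it is solved in time polynomial in $N+2^p$.\qed
\end{proof}

\begin{corollary}\label{cor:old}
For each $k\ge1$, pushdown systems can be checked in time $\exp_{k-1}(n^{O(|\theta|)})$ against \sh{} sentences $\theta$ with $\fc(\theta)\le2k-1$, and against stack-guarded \hc{} sentences $\theta$ of rank at most $k$.
\end{corollary}
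\begin{proof}
Combine Theorem~\ref{thm:main} with Propositions~\ref{prop:sh} and~\ref{prop:guard} and Remark~\ref{rem:next}.\qed
\end{proof}

Since $n^{c|\theta|}\le2^{cn\log n}$, this gives the bound of~\cite{BZCV}, including its top exponent. The rank can also be much smaller than $\lceil\fc/2\rceil$. For quantifier-free $\varphi$, the sentence $E\exists\pi_1.\F\exists\pi_2.\cdots\F\exists\pi_j.\varphi$ has formula complexity $2j-1$, while its translation has rank one.

\section{Lower Bound}

Checking \shl{} sentences of formula complexity $2k-1$ is $k$-\textsf{EXPTIME}-hard when the sentence is part of the input; this is~\cite[Theorem~4]{BZCV} with padding. For a fixed sentence, Theorem~\ref{thm:main} needs one exponential less, as~\cite{BZCV} observes for its own automata. We show that no further exponential can be saved. As usual, $0$-\textsf{EXPTIME} means \textsf{P}, and \textsf{P}-hardness refers to logspace reductions.

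\begin{theorem}\label{thm:lower}
For each $k\ge1$ there is an \shl{} sentence $\theta_k$ with $\fc(\theta_k)=2k-1$ such that the set of pushdown systems satisfying $\theta_k$ is $(k-1)$-\textsf{EXPTIME}-hard.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It uses nested counters in the manner of Stockmeyer~\cite{Sto}, as do lower bounds for finite-state hyperlogics~\cite{Rabe}. Since the sentence is fixed, the shortest unit of length has to be measured by the system. We simulate an auxiliary pushdown automaton~\cite{Cook}, whose stack is the stack of the system. This avoids the encoding of computation trees used in~\cite{BZCV}.

Together with the reduction from \sh{} and Theorem~\ref{thm:main}, the two lower bounds give the following.

\begin{corollary}
For each $k\ge1$, checking pushdown systems against \ih{} sentences of rank at most $k$ is $k$-\textsf{EXPTIME}-complete. For every fixed such sentence the problem is in $(k-1)$-\textsf{EXPTIME}, and for some fixed such sentence it is complete for that class.
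\end{corollary}

\section{Conclusions}

Hyperproperties of recursive programs can be decided without a common stack access pattern, provided that executions are compared at equal indices. The resulting logic extends \sh{} within the same time bound. The height of the tower is optimal both for combined complexity and for fixed sentences. The logic has no means of comparing executions at equal times once their patterns differ, and unrestricted comparison of that kind is undecidable~\cite{PT}. The alignment can be adjusted in the model: a block of code that is enclosed in a push and a pop of a fresh symbol counts as one statement, however long it runs.

\appendix

\section{Proofs of Propositions~\ref{prop:sh}--\ref{prop:strict}}\label{app:trans}

\begin{proof}[of Proposition~\ref{prop:sh}]
Replace each $E\varphi$ by $\exists\pi_0.\langle\varphi\rangle_{\pi_0}$, where the fresh variable $\pi_0$ carries the pattern. The map $\langle\cdot\rangle_\kappa$ keeps atoms and Boolean connectives, and turns $\X$ and $\U$ into $\X^{\pi_0}$ and $\U^{\pi_0}$. On quantifiers it is
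\[
\langle\exists\pi.\varphi\rangle_\kappa=
\exists\pi.\big(\s{fork}(\pi,\kappa)\land\G^{\pi_0}\s{same}(\pi,\pi_0)\land\langle\varphi\rangle_\pi\big).
\]
The size is linear.

Suppose that all executions in $\Pi$ have pattern $\rho$, and let $x$ be their common index at time $t$. We claim that $\Pi,x\models\langle\varphi\rangle_\kappa$ iff $\varphi$ holds at time $t$, with anchor $\kappa$ and quantifiers restricted to $\rho$. The proof is by induction on $\varphi$. The atomic, Boolean and temporal cases follow from Lemma~\ref{lem:align}(a). In the quantifier case, $\s{fork}$ says that $\pi$ shares its first $t$ transitions with $\kappa$. Given this, the second conjunct says that $\pi$ has pattern $\rho$, again by Lemma~\ref{lem:align}(a). These are exactly the executions over which the \sh{} quantifier ranges. Taking $t=0$ gives the equivalence.

For the rank, we show by induction that $\fc(\varphi)\le2k$ implies $\langle\varphi\rangle_\kappa\in\BB_k$, and that $\fc(\varphi)\le2k-1$ implies $\langle\varphi\rangle_\kappa\in\EE_k$. Atoms lie in $\BB_0$, and all the classes are closed under $\lor$ and $\X^d$. A negation or an until has even complexity $2j$. Its arguments translate into $\BB_j$, so it translates into $\BB_j\subseteq\EE_{j+1}$. A quantified formula has odd complexity $2j-1$. Its body translates into $\EE_j$ and the added conjuncts are quantifier-free, so it translates into $\EE_j\subseteq\BB_j$. The case of $E$ is the same.\qed
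\end{proof}

\begin{remark}\label{rem:next}
The syntax of~\cite{BZCV} admits an outermost path quantifier under $j$ operators $\X$. It then ranges over the executions whose pattern is $\rho$ with its first $j$ letters removed. To cover this, give $\PDS$ a preamble. A new initial state performs arbitrary operations on a fresh stack symbol. With any such step it may enter a copy of $s_{\s{in}}$ that carries a fresh proposition $\s{go}$.

Translate $E\varphi$ to $\exists\pi_0.(\intl_{\pi_0}\land\X^{\pi_0}(\s{go}_{\pi_0}\land\langle\varphi\rangle_{\pi_0}))$. In the outermost quantifiers of $\varphi$, replace $\s{fork}$ by $\s{go}_\pi\land\G^{\pi_0^{-1}}\s{same}(\pi,\pi_0)$. Then $\pi_0$ has pattern $\intl\cdot\rho$, and $\pi$ follows the first $j+1$ letters of this pattern in its preamble. Since $\PDS$ cannot pop the fresh symbol, the possible remainders of $\pi$ are exactly the required executions. The growth is linear and the rank bound is unchanged.
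\end{remark}

\begin{proof}[of Proposition~\ref{prop:guard}]
Give each temporal operator with guard $\s{sync}(V)$ the direction $\pi_V$. Conjoin $\s{fork}(\pi,\kappa)$ to the body of each quantifier $\exists\pi$ that has an anchor $\kappa$. This keeps the size linear and does not increase the rank.

We prove the following by induction, for $\varphi$ under a quantifier, treating each guarded temporal form as one connective. If the executions assigned to $V(\varphi)$ have the same first $t$ operations, then $\varphi$ holds at time $t$ iff its translation holds at their common index at time $t$.

Atoms and Boolean connectives are immediate. For $\exists\pi.\varphi$, the formula $\s{fork}$ gives the correct range. Moreover, $V(\varphi)\subseteq V(\exists\pi.\varphi)\cup\{\pi\}$, and $\pi$ has the same first $t$ operations as its anchor, so the hypothesis applies to $\varphi$.

For a temporal form, the variables of $V$ occur free in its guard, so they agree on the first $t$ operations. Let $j\ge t$. By Lemma~\ref{lem:align}(a), the guard holds at times $t,\dots,j-1$ iff it holds at the corresponding indices of $\pi_V$. In that case the executions in $V$ have the same first $j$ operations, and the hypothesis applies to the arguments at times $t,\dots,j$. Hence both semantics have the same witnesses for $\X$ and $\U$.

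Finally, outermost quantifiers range over all executions in both semantics, at time $0$ and index $\varepsilon$.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:strict}]
For $i,j\ge1$, let $\PDS_{i,j}$ have exactly two executions, which share only the initial state. The first has pattern $\call\ \ret\ \intl^\omega$, and $a$ holds on it only at index $1^i$. The second has pattern $\intl^\omega$, and $a$ holds on it only at index $1^j$. The given sentence holds in $\PDS_{i,j}$ iff $i=j$.

We claim that, on these systems, a sentence of either other logic is a fixed Boolean combination of conditions that each depend on $i$ alone or on $j$ alone. For \sh{} this is clear, because each pattern belongs to only one execution.

For a stack-guarded sentence, work at time $0$. Expand each quantifier into a disjunction over the two executions, and unfold each until once, recursively in its arguments. What remains is a Boolean combination of atoms at time $0$ and formulas $\s{sync}(V)\land\X\varphi$. If both executions are assigned to variables of $V$, the guard is false. Otherwise $\varphi$ is evaluated at time $1$ on one execution, which has no further branching. This proves the claim.

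There are finitely many conditions, so some $i\ne i'$ satisfy the same conditions on the first parameter. The sentence then does not distinguish $\PDS_{i,i}$ from $\PDS_{i',i}$.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:exec}}\label{app:exec}

The states are $\#$ and the pairs $(s,e)$ with $s\in S$ and $e\in\{\infty\}\cup(\Gamma\times S)$. The value $e=(a,s')$ promises that the current procedure returns by popping $a$ and entering $s'$. The value $\infty$ promises that it never returns. The initial state is $(s_{\s{in}},\infty)$. The transitions are as follows, where each label other than $\#$ must belong to $\Delta$, and $s_2$ is arbitrary.
\[
\begin{array}{c|l|l|l|l}
&\text{state}&\text{label}&\text{child }0&\text{child }1\\\hline
0&\#&\#&\#&\#\\
1&(s,e)&(\intl,s,s_1)&\#&(s_1,e)\\
2&(s,e)&(\call,s,a,s_1)&(s_1,(a,s_2))&(s_2,e)\\
3&(s,\infty)&(\call,s,a,s_1)&(s_1,\infty)&\#\\
4&(s,(a,s_1))&(\ret,s,a,s_1)&\#&\#
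\end{array}
\]
The states $(s,e)$ with $e\ne\infty$ have priority $1$, and all others have priority $0$.

\head{Every $T_\sigma$ is accepted.}
At each visited index, take the current control state and the promise that is true of $\sigma$. Take $\#$ elsewhere. By the definition of indices, $x0$ is visited iff $x$ carries a call. Likewise, $x1$ is visited iff $x$ carries an internal transition or a call that returns. If a call never returns, then neither does the procedure that makes it. So this labeling is a run. A node with $e\ne\infty$ has finitely many visited descendants, because they are all visited by the time its procedure returns. So the run is accepting.

\head{Every accepted tree is some $T_\sigma$.}
Fix an accepting run and a node $x$ with state $(s,(a,s'))$. Below $x$ there are only states of priority $1$ and the state $\#$. By K\"onig's lemma, only finitely many of these nodes have a state other than $\#$. List their labels in lexicographic order of the nodes, starting with $x$.

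Induction on the number of these nodes, using rules 1, 2 and~4, shows two things. First, the list is a sequence of transitions from state $s$ with stack $a\alpha$ to state $s'$ with stack $\alpha$, for every $\alpha$. Second, if it is started at index $x$, each transition occurs at the index of its own node, and the last one is a return at an index in $x1^*$. In the case of rule~2, the list of the left subtree ends with a return at an index in $x01^*$. So the execution continues at $x1$, in state $s_2$ and with the stack restored, as the induction requires.

The nodes with promise $\infty$ form one infinite branch, because each of the rules 1--3 passes $\infty$ to exactly one child. List the labels along this branch, and insert the list of the left subtree after each use of rule~2. The result is an execution whose tree is the input.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

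For $k=1$, take $\theta_1=E\exists\mu.\F\,\s{acc}_\mu$. Control-state reachability in pushdown systems is \textsf{P}-hard, by reduction from nonemptiness of context-free grammars~\cite{JL}. It reduces to checking $\theta_1$ by labeling the target state $\s{acc}$ and giving it an internal loop.

Let $k\ge2$ and $\ell=k-2$, and fix a $(k-1)$-\textsf{EXPTIME}-complete language $K$. Cook's theorem~\cite{Cook} says that, for $f(n)\ge\log n$, machines with work space $f$ and an unbounded stack accept exactly $\textsf{DTIME}(2^{O(f)})$. So $K$ is accepted by such a machine $M$ in space $\exp_\ell(n)$, where $n>|w|+1$ is polynomial in the length of the input $w$.

We may assume that $M$ has one tape, which initially holds $w$ followed by blanks. Each rule tests the state and the scanned symbol, rewrites that symbol, moves the head by at most one cell, and changes the state. It also pushes a given symbol, pops a given symbol, or keeps the stack. In the accepting state, $M$ loops without changing anything. Put $N_0=n$ and $N_{j+1}=N_j2^{N_j}$, so that $N_\ell\ge\exp_\ell(n)$.

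\head{The pushdown system.}
After an internal step from an unlabeled initial state, $\PDS_w$ generates positions $0,1,2,\dots$. For each $j\le\ell$, a position has a flag $b_j$ and two symbols $\s{old}_j$ and $\s{new}_j$. The symbols are bits if $j<\ell$. If $j=\ell$, they are tape symbols with an optional head mark. A \emph{$j$-block} runs from a position with flag $b_j$ up to, but excluding, the next such position. Position $0$ has all flags. The system guesses the labels and enforces the following for all finite blocks, by getting stuck when a test fails.
\begin{description}
\item[(S1)] The $0$-blocks have length $n$. For $j<\ell$, the flag $b_{j+1}$ holds exactly at the starts of the $j$-blocks whose $\s{old}_j$ word is all zeros.
\item[(S2)] For $j<\ell$, the $\s{new}_j$ word of a $j$-block is its $\s{old}_j$ word plus one. The least significant bit comes first, and the final carry is dropped.
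\item[(S3)] The $\s{old}_\ell$ word of the first $\ell$-block is the initial tape. The control stores a state of $M$, starting with the initial one. For each $\ell$-block it chooses a rule for the stored state, and performs the stack operation of that rule at the first position. It tests that the rule turns $\s{old}_\ell$ into $\s{new}_\ell$, and updates the stored state at the end of the block. All other steps are internal. The proposition $\s{acc}$ holds when the stored state is accepting.
\item[(S4)] In its first step the system chooses $r<n$. The proposition $\s{comb}$ holds exactly at the positions congruent to $r$ modulo $n$. The proposition $\s{mark}$ holds at an arbitrary subset of these. These choices affect nothing else.
\end{description}
The control needs $r$, a counter modulo $n$, a position in $w$, and a constant amount of further information. So $\PDS_w$ is computable in polynomial time. Its set of propositions does not depend on $w$.

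\head{The sentence.}
A \emph{pointer} is an execution on which $\s{mark}$ holds exactly once, and we identify it with that position. Being a pointer is expressed by $\lnot\s{mark}_\xi\U(\s{mark}_\xi\land\X\G\lnot\s{mark}_\xi)$. The quantifiers over $\xi,\eta,\xi',\eta'$ below are relativized to pointers. By (S4), for every execution $\mu$ and every position, there is a pointer to that position with the pattern of $\mu$.

Flags and symbols are always read on $\mu$. Define
\begin{align*}
\s{to}_j(\eta)&=\s{mark}_\eta\lor\X\big(\lnot b_j\U(\lnot b_j\land\s{mark}_\eta)\big),\\
\s{blk}_j(\xi,\eta)&=\F(\s{mark}_\xi\land\s{to}_j(\eta))\lor\F(\s{mark}_\eta\land\s{to}_j(\xi)),\\
\s{nxt}_j(\xi,\eta)&=\F\big(\s{mark}_\xi\land\X(\lnot b_j\U(b_j\land\s{to}_j(\eta)))\big).
\end{align*}
The formula $\s{blk}_j$ says that the two pointers lie in the same $j$-block. The formula $\s{nxt}_j$ says that $\eta$ lies in the $j$-block following that of $\xi$. Equalities between symbols are also quantifier-free. For example, $\s{new}_j(\xi)=\s{old}_j(\eta)$ abbreviates the disjunction, over all symbols $\gamma$, of $\F(\s{mark}_\xi\land\s{new}_j=\gamma)\land\F(\s{mark}_\eta\land\s{old}_j=\gamma)$. Now put
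\begin{align*}
\s{cong}_0(\xi,\eta)&=\F(\s{comb}_\xi\land\s{mark}_\eta),\\
\s{cong}_{j+1}(\xi,\eta)&=\s{cong}_j(\xi,\eta)\land\forall\xi'.\forall\eta'.\big(\s{blk}_j(\xi,\xi')\land\s{blk}_j(\eta,\eta')\\
&\hspace{25mm}\land\s{cong}_j(\xi',\eta')\to\s{old}_j(\xi')=\s{old}_j(\eta')\big),\\
\s{copy}_j&=\forall\xi.\forall\eta.\big(\s{nxt}_j(\xi,\eta)\land\s{cong}_j(\xi,\eta)\to\s{new}_j(\xi)=\s{old}_j(\eta)\big).
\end{align*}
Let $\theta_k$ be the prenex form of $E\exists\mu.(\F\,\s{acc}_\mu\land\bigwedge_{j\le\ell}\s{copy}_j)$. It does not depend on $w$.

No quantifier occurs under a temporal operator. So, once the pattern is chosen, all quantifiers range over the same nonempty set, and the usual prenex rules apply. By induction, $\s{cong}_j$ needs $j$ alternating blocks and $\s{copy}_j$ needs $j+1$, in both cases beginning with $\forall$. Thus $\theta_k$ has $\ell+2=k$ blocks, beginning with $\exists$. Written as $E\exists^*\lnot\exists^*\cdots\lnot\exists^*\varphi$ with $\varphi$ quantifier-free, it has formula complexity $2k-1$.

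\head{Correctness.}
We claim the following for $j\le\ell$. If $\mu$ satisfies $\s{copy}_i$ for all $i<j$, then all its $j$-blocks have length $N_j$, and $\s{cong}_j(\xi,\eta)$ holds iff $\xi\equiv\eta\pmod{N_j}$. Consequently, $\s{copy}_j$ then says exactly that the $\s{new}_j$ word of each $j$-block is the $\s{old}_j$ word of the next.

For $j=0$ the claim follows from (S1) and (S4). Assume it for some $j<\ell$, and assume $\s{copy}_j$. The first $j$-block has value zero, by (S1) and because position $0$ has all flags. By (S2), the $j$-block numbered $i$, counting from zero, has $\s{old}_j$ value $i\bmod2^{N_j}$. By (S1), all $(j+1)$-blocks then have length $N_j2^{N_j}=N_{j+1}$. The formula $\s{cong}_{j+1}$ says that the two pointers have the same offset in their $j$-blocks, and that these blocks have the same value. This is congruence modulo $N_{j+1}$, which proves the claim.

Suppose that $\mu$ witnesses $\theta_k$. By the claim for $j=\ell$ and by (S3), the $\ell$-blocks of $\mu$, with the stored states and the stack, form a computation of $M$ on $w$. It is accepting because $\F\,\s{acc}_\mu$ holds.

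Conversely, take an accepting computation of $M$ on $w$ and continue it by the accepting loop. Write it on tapes of length $N_\ell$, with correct counters at all lower levels. This gives an execution $\mu$ of $\PDS_w$ that satisfies $\F\,\s{acc}_\mu$. Applying the claim for $j=0,\dots,\ell$ in turn shows that $\mu$ satisfies every $\s{copy}_j$. Hence $\PDS_w\models\theta_k$ iff $w\in K$.\qed

\end{document}
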